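\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\ANY}{\mathsf{ANY}}
\newcommand{\Exp}{\mathit{Exp}}
\newcommand{\cExp}{\mathit{Exp}^{\mathit{cor}}}
\newcommand{\Kv}{\mathit{Kv}}
\newcommand{\ov}[1]{\overline{#1}}

\title{Self-Correcting Gossip Protocols\\ with Multiple Errors on Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cignarale et al.\ showed that gossiping agents can correct one transmission error, given a complete network and a global clock. We show that under fair scheduling they correct up to $f$ errors, for any known bound $f$, on any connected network, and that a bounded-memory rule does so without a clock. Their further claim, that all agents get to know that all are experts, fails for $f\ge1$ and $n\ge4$ agents. We recover it on complete networks by changing only when a received value is accepted. In that semantics, for $f\ge1$, the shortest error-free executions reaching this goal have $\binom n2+(2-o(1))(f+1)n$ calls. For $n\ge4$ and every $f\ge0$ the next level of mutual knowledge is then unattainable, which for $f=0$ proves a conjecture on synchronous gossip.
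\end{abstract}

\section{Introduction}

In the \emph{gossip problem} \cite{tijdeman,baker,survey} each of $n$ agents starts with a secret, and two agents in a call tell each other all the secrets they have. An agent who has every secret is an \emph{expert}, and an agent who knows that everybody is an expert is a \emph{super expert} \cite{super}. For $n\ge4$ it takes $2n-4$ calls to make everybody an expert. Without a global clock it takes $n-2+\binom n2$ calls to make everybody a super expert, and it is impossible for everybody to know that this has happened \cite{lucky}.

Several kinds of faults have been added to this problem. In \cite{berman,hovnanyan} a fixed schedule has to survive the loss of some calls. In \cite{berg} some agents are unreliable and have to be identified by the others. In certified propagation \cite{koo,pelc}, a method for broadcasting among Byzantine agents, a value is relayed only after enough neighbours have vouched for it. Our starting point is the work of Cignarale, van Ditmarsch, Felber, Gattinger, Rincon Galeana and Sundararajan \cite{source}, where a secret may be flipped in transit and agents discard the values that they know to be incorrect. They assume at most one error, a complete network, and synchrony. Their main termination result \cite[Proposition~19]{source} states that in every fair execution of the protocol $\ANY$ all agents become experts holding the correct values, and also that all become super experts. They leave multiple errors, restricted networks, asynchrony and optimality for further research.

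In this work we allow at most $f$ errors on a connected network, and obtain the following.
\begin{enumerate}
\item Every fair execution stabilizes with all agents holding exactly the correct values. This takes at most $n+(f+1)D$ rounds after the last error, where $D$ is the diameter and a round uses every edge (Theorem~\ref{thm.correct}). It holds for the synchronous knowledge-based correction of \cite{source}, and for a bounded-memory rule that also works asynchronously. The new idea is that passing on a conflict acts as a question, whose answer can be trusted even if it does not come from the owner of the secret.
\item The statement about super experts cannot be extended, because it is already false in the setting of \cite{source} for $n\ge4$. For $f\ge1$ and $n\ge5$ it fails on every connected network (Theorem~\ref{thm.limits}). For $f\ge1$ and a complete network with $n\ge8$, \emph{no} error-free execution makes everybody a super expert (Theorem~\ref{thm.never}).
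\item If agents accept a value only after receiving it $f+1$ times, then on a complete network $\ANY$ has all six termination properties defined in \cite{source}, with or without a clock (Theorem~\ref{thm.cautious}). For $f\ge1$ the shortest error-free executions making everybody a super expert then have $\binom n2+(2-o(1))(f+1)n$ calls (Theorem~\ref{thm.optimal}). For $n\ge4$ and all $f\ge0$, it is never mutual knowledge that everybody is a super expert (Theorem~\ref{thm.higher}). The synchronous case with $f=0$ was conjectured in \cite[Section~3.2]{source}.
\end{enumerate}

\section{Gossip with at most $f$ transmission errors}\label{sec.errors}

\subsection{Structures, syntax and semantics}

\paragraph{Networks and secrets}
Let $A$ be a set of $n\ge2$ agents. The \emph{network} is a connected undirected graph $G$ on $A$, with diameter $D$. The network and the error bound $f\ge0$ are fixed, and thus commonly known. The secret of agent $c$ has two \emph{values}, $c$ and $\ov c$. If $v$ is one of them, $\ov v$ is the other. To \emph{swap} $c$ in a set of values is to exchange $c$ and $\ov c$ in it. An \emph{initial secret distribution} $S$ selects one value of each secret, the \emph{correct} value. The distribution $I$ selects the unbarred values, and $S^{\pm c}$ differs from $S$ in the secret $c$ only.

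\paragraph{Calls and call sequences}
Each agent has a set of values, her \emph{holding}, which initially contains just the correct value of her own secret. In a \emph{call} $ab$ between neighbours, each sends her holding to the other. Secrets may be swapped in either message, and each swap is one \emph{error}. We write $ab^c$ if the only error is that $c$ is swapped in the message from $b$ to $a$. A \emph{call sequence} $\sigma$ is a finite sequence of calls with at most $f$ errors in total, and $(S,\sigma)$ is a \emph{gossip state}. Concatenation is written with a dot, and the $i$th call takes place at \emph{time} $i$.

\paragraph{Observation and correction}
The \emph{view} of agent $a$ consists of her own initial value followed by an entry for each call. If she takes part in the call, the entry records the caller, the callee and the set she receives. Otherwise the entry is a blank in the \emph{synchronous} case, and is omitted in the \emph{asynchronous} case. We write $(S,\sigma)\sim_a(T,\tau)$ if $a$ has the same view in both states, and $\sigma\sim_a\tau$ if $S=T$ is understood.

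\begin{definition}[Correction rule]
A \emph{correction rule} $\delta$ assigns a set of values to each view, such that $\delta(w)\subseteq\delta(w')$ if $w$ is a prefix of $w'$. An agent who holds $H$, receives $R$ in a call, and thereby obtains view $w$, afterwards holds $(H\cup R)\setminus\delta(w)$. She \emph{discards} the values removed from $H\cup R$. The holdings of agents outside the call do not change. The rule is \emph{sound} if in no gossip state an agent has a view $w$ such that $\delta(w)$ contains a correct value.
\end{definition}

\begin{definition}[Knowledge rule]
Assume synchrony. In the \emph{knowledge rule}, $\delta(w)$ consists of the values that are incorrect in every gossip state in which the agent has view $w$.
\end{definition}

This is a recursion on length, as views after $t+1$ calls only depend on holdings after at most $t$ calls. For $f=1$ and a complete network it is the semantics of \cite{source}.\footnote{Definition~4 of \cite{source} describes the discarded values by two sets, $*$ and $**$. We use the reading explained after that definition and followed in the examples there: an agent removes the values that she knows to be incorrect after the call. Our negative results hold for every sound rule.}

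\paragraph{Formulas}
The atoms $c_a$ and $\ov c_a$ say that $a$ holds the value $c$, respectively $\ov c$. We have $S,\sigma\models K_a\varphi$ iff $T,\tau\models\varphi$ for all $(T,\tau)\sim_a(S,\sigma)$, and $E_A\varphi:=\bigwedge_{a\in A}K_a\varphi$. Agent $a$ \emph{knows the secret} $c$ if $\Kv_ac:=K_ac_c\vee K_a\ov c_c$ holds, and we put $\Kv_A:=\bigwedge_{a,c\in A}\Kv_ac$. She has a \emph{conflict} if she holds both values of some secret. She is an \emph{expert}, $\Exp_a$, if she holds exactly one value of each secret, and a \emph{correct expert}, $\cExp_a$, if she holds exactly the correct values. The conjunctions over all agents are $\Exp_A$ and $\cExp_A$.

Results hold both synchronously and asynchronously unless we say otherwise. An asynchronous rule is a synchronous rule that ignores blanks, and equal synchronous views give equal asynchronous views. It therefore suffices to prove ignorance in the synchronous case.

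\subsection{Semantic results}

\begin{lemma}\label{lem.basic}
(i) The holding of an agent is determined by her view. (ii) If she has received a value and does not hold it now, she never holds it again. (iii) Under a sound rule she keeps her own value and every correct value she receives.
\end{lemma}
\begin{proof}
Item (i) is an induction on the view. In (ii) the value belongs to $\delta(w)$ for a prefix $w$ of her view, and hence for all extensions of $w$. Item (iii) is soundness.
\end{proof}

So under a sound rule an error-free sequence behaves as in ordinary gossip, and we then identify holdings with subsets of $A$.

\begin{definition}[Probe and confirmation]
Agent $a$ \emph{probes} $b$ about secret $c$ if she holds both values of $c$ at the start of a call with $b$. A call with $b$ \emph{confirms} a value $v$ of $c$ for $a$ if she receives $v$ but not $\ov v$, and either $b=c$ or she probed $b$ about $c$ in an earlier call.
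\end{definition}

\begin{lemma}[False confirmations are errors]\label{lem.confirm}
Suppose that a call confirms an incorrect value of $c$ for $a$, and that no correct value was discarded in an earlier call. Then $c$ is swapped in the message to $a$.
\end{lemma}
\begin{proof}
Let $b$ be her partner. If $b=c$, then $b$ holds the correct value of $c$. Otherwise $a$ earlier sent both values to $b$. A swap does not change such a message, so $b$ received the correct value and still holds it. In both cases $b$ sends the correct value and $a$ does not receive it.
\end{proof}

\begin{definition}[Self-correcting rule]
A rule is \emph{self-correcting} if it is sound and $\ov v\in\delta(w)$ whenever $v$ is the agent's own initial value or has been confirmed for her in at least $f+1$ calls. In the \emph{counting rule}, $\delta(w)$ consists of exactly these values $\ov v$.
\end{definition}

The counting rule is defined by recursion on the agent's own calls, so it needs no clock. Besides her holding she stores, for each secret, two counters up to $f+1$ and one bit per neighbour.

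\begin{proposition}
The knowledge rule and the counting rule are self-correcting.
\end{proposition}
\begin{proof}
The knowledge rule is sound by definition. A view determines the agent's own value and, by Lemma~\ref{lem.basic}(i), her confirmations. By Lemma~\ref{lem.confirm}, a value confirmed $f+1$ times is correct in every state with that view.

For the counting rule only soundness has to be shown. In a shortest counterexample an incorrect value has been confirmed $f+1$ times, and no correct value was discarded before the last call. Lemma~\ref{lem.confirm} then gives $f+1$ errors, which is impossible.
\end{proof}

Our negative results rest on the fact that a secret which has passed through a single message may have been swapped there.

\begin{lemma}[Bottleneck]\label{lem.bottleneck}
Let $f\ge1$, let the rule be sound, let $(S,\rho)$ be error-free, and let $c\in C\subseteq A$ and $b\notin C$. Suppose that $\rho$ has an \emph{exit call}: a call between $c$ and an agent outside $C$, before which nobody outside $C$ holds the secret $c$, and after which no call joins $C$ to $A\setminus C$.
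\begin{enumerate}
\item[(i)] $S,\rho\not\models\Kv_bc$.
\item[(ii)] Suppose also that $c$ is an expert right after the exit call and is a neighbour of $b$. If $\tau\sim_b\rho$ is error-free and $S,\tau\models\Exp_A$, then $b$ has a conflict in $(S,\tau.bc^c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho'$ be $\rho$ with $c$ swapped in the message that $c$ sends in the exit call. Compare $(S,\rho)$ and $(S^{\pm c},\rho')$. Before the exit call all holdings agree up to swapping $c$, and agents outside $C$ receive no value of $c$. In the exit call the partner of $c$ receives the same set in both states. Afterwards agents outside $C$ only hear from each other. By induction and Lemma~\ref{lem.basic}(i) they have the same views in both states. This proves (i).

In $(S^{\pm c},\rho')$ the members of $C$ receive only correct values. Under the assumptions of (ii), $c$ therefore ends up holding exactly the values selected by $S^{\pm c}$. This is also the set that $b$ receives in the last call of $(S,\tau.bc^c)$. Hence
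\[ (S,\tau.bc^c)\sim_b(S^{\pm c},\rho'.bc), \]
where both sequences have one error. Each value of $c$ is correct in one of these states, so $b$ discards neither. She held one of them and receives the other.
\end{proof}

\subsection{Examples}

\begin{example}
Take the path with edges $ab$ and $bc$, the bound $f=1$, the counting rule, and the state $(I,\,bc.ab^c.ab.ab.bc.ab.ab)$. After three calls $a$ and $b$ both hold $c$ and $\ov c$. In the fourth call $a$ probes $b$. The fifth call is the second confirmation of $c$ for $b$, who discards $\ov c$. The last two calls confirm $c$ for $a$. She discards $\ov c$ without ever having talked to $c$.
\end{example}

\begin{example}\label{ex.four}
Take the setting of \cite{source} with four agents, and let $\pi=ab.ad.ac.ab.ad$. In $(I,\pi.bc.bc.cd)$ all agents are correct experts. However,
\[ (I,\,\pi.bc.bc.cd)\ \sim_a\ (I,\,\pi.cd.cd.bc^c)\ \sim_b\ (I^{\pm c},\,ab.ad.ac^c.ab.ad.ad.ad.bc). \]
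So $b$ has a conflict in the middle state, and $a$ is not a super expert in the first. Although $b$ has in fact verified the secret $c$, agent $a$ cannot observe this. We will see that no error-free continuation makes all four agents super experts.
\end{example}

\subsection{Gossip protocol}

The protocol $\ANY$ permits every call between neighbours at any time. An infinite sequence of calls with at most $f$ errors is \emph{fair} if it uses every edge infinitely often. A \emph{round} is a segment of consecutive calls that uses every edge at least once. The protocol \emph{reaches} $\varphi$ if for every $S$ every fair sequence has a prefix $\sigma$ with $S,\sigma\models\varphi$.

The six termination properties of \cite{source} are as follows. The protocol is \emph{successful}, \emph{correct successful}, \emph{supersuccessful} or \emph{correct supersuccessful} if it reaches $\Exp_A$, $\cExp_A$, $E_A\Exp_A$ or $E_A\cExp_A$, respectively. It is \emph{first-correct successful} if $\Exp_A\to\cExp_A$ is valid, and \emph{first-correct supersuccessful} if $E_A\Exp_A\to E_A\cExp_A$ is valid.

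\subsection{Results for successful and supersuccessful termination}

The first item below is our main positive result. The second is the majority argument anticipated in \cite[Section~4.1]{source}, which needs direct calls with the owner of each secret.

\begin{theorem}\label{thm.correct}
Let $f\ge0$, let the network be connected, and let the rule be self-correcting.
\begin{enumerate}
\item If $\sigma$ ends with $n+(f+1)D$ error-free rounds, then $S,\sigma\models\cExp_A$. Hence $\cExp_A$ holds from some point on in every fair sequence, and $\ANY$ is successful and correct successful.
\item If the network is complete and every two agents have had at least $2f+1$ calls in $\sigma$, then $S,\sigma\models\cExp_A\wedge\Kv_A$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Number the final error-free rounds from $1$. Fix a secret $c$ with correct value $v$. Since $D\le n-1$, everybody holds $v$ from the end of round $n-1$ on. Say that an agent is \emph{infected} while she holds $\ov v$. Agent $c$ is never infected. By Lemma~\ref{lem.basic}(ii), the times at which any other agent is infected form an interval.

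We claim that nobody becomes infected after round $n-1$. Let $a$ become infected in round $k\ge2$, in a call with $b$. As the call is correct, $b$ was infected just before it. If $b$ had been infected at the start of round $k-1$, she would have sent $\ov v$ to $a$ during that round, and by Lemma~\ref{lem.basic}(ii) $a$ could not become infected in round $k$. So $b$ became infected before $a$, in round $k-1$ or $k$. Tracing back in this way, we find for each of the rounds $1,\dots,k$ an agent who becomes infected in it. These agents are distinct and differ from $c$, so $k\le n-1$.

An agent who is infected at the end of round $n$, or later, thus held both values throughout round $n$. She has therefore probed all her neighbours about $c$.

We now show by induction on $d$ that no agent at distance $d$ from $c$ is infected from the end of round $n+(f+1)d$ on. This is clear for $d=0$. Let $a$ have distance $d+1$, with a neighbour $b$ at distance $d$. If $a$ is not infected at the end of round $n$, she is never infected later. Otherwise she has probed $b$. In each of the $f+1$ rounds following round $n+(f+1)d$ she receives $v$ but not $\ov v$ from $b$. These are $f+1$ confirmations, so by then she has discarded $\ov v$ for good. This completes the induction, and as $c$ was arbitrary, $\cExp_A$ holds.

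A fair sequence has infinitely many rounds after its last error, and correct calls preserve $\cExp_A$.

(2) Let $a\ne c$. Agent $c$ always holds only the correct value of her secret. At least $f+1$ calls between $a$ and $c$ are correct, and these confirm that value for $a$. So $a$ holds it and not its opposite, and she knows it by Lemma~\ref{lem.confirm}.
\end{proof}

Items (2) and (4) of \cite[Proposition~19]{source} state that $\ANY$ is also supersuccessful and correct supersuccessful. The argument for (4) aims at $\Kv_A$, which the proof of \cite[Proposition~20]{source} takes to be equivalent to $E_A\cExp_A$. But the latter also requires $K_a\cExp_b$ for $b\ne a$. As Example~\ref{ex.four} shows, knowledge about the holdings of others can be lost in an unobserved call, which also affects the argument for (2). The results of \cite{source} that were verified in Lean are not concerned.

\begin{theorem}\label{thm.limits}
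Let $f\ge1$ and $n\ge4$, let the network be connected and not the cycle on four agents, and let the rule be sound. There is a fair error-free sequence no prefix of which satisfies $E_A\Exp_A$. If the network is not complete, it can be chosen so that no prefix satisfies $\Kv_A$ either.
\end{theorem}
\begin{proof}
\textbf{Complete networks.} Fix agents $c\ne z$. In the error-free sequence $\pi$, agent $z$ calls every agent outside $\{c,z\}$ once, then $c$, and then every agent outside $\{c,z\}$ once more. All are experts after $\pi$, and not earlier. After $\pi$, agent $c$ considers it possible that the last call went to another agent, leaving a non-expert. We show that $E_A\Exp_A$ also fails after every longer error-free sequence $\pi.\mu.\kappa$, where $\kappa$ is a single call.

Choose $a\ne c$ not involved in $\kappa$, and distinct $b,d\notin\{a,c\}$. Obtain $\mu'$ from $\mu$ by replacing every call not involving $a$ by $cd$. Obtain $\mu''$ from $\mu'$ by replacing every call not involving $b$ by $ad$. As all are experts after $\pi$,
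\[ \pi.\mu\ \sim_a\ \pi.\mu'\ \sim_b\ \pi.\mu''. \]
In $\mu'$ agent $b$ only talks to $a$, so $c$ does not occur in $\mu''$. Thus $c$ takes part in only one call of $\pi.\mu''$, and becomes an expert in it. By Lemma~\ref{lem.bottleneck}(ii) with $C=\{c\}$, agent $b$ has a conflict after $\pi.\mu'.bc^c$. Agent $a$ cannot distinguish this sequence from $\pi.\mu.\kappa$.

\textbf{Other networks.} We first find non-adjacent agents $b,c$ such that $G-c$ is connected and some edge avoids both. Take $b,c$ at distance $D\ge2$. Shortest paths from $b$ to agents other than $c$ avoid $c$, so $G-c$ is connected, and likewise $G-b$. If no edge avoids $b$ and $c$, it follows that all other agents are adjacent to both, so that $G=K_{2,n-2}$. Then $n\ge5$ by assumption, and we take two agents from the larger side instead.

In the error-free sequence $\pi$, agent $c$ calls a neighbour, after which the agents other than $c$ call each other until they are all experts. Continue $\pi$ fairly and without errors, and let $\sigma$ be a nonempty prefix. Obtain $\rho$ from $\sigma$ by replacing every call involving $c$, except the first, by a call avoiding $b$ and $c$. These changes all come after $\pi$, when all neighbours of $b$ are experts, so $\rho\sim_b\sigma$. After $\rho$ agent $c$ holds only two secrets, so $K_b\Exp_A$ fails after $\sigma$. So does $\Kv_bc$, by Lemma~\ref{lem.bottleneck}(i) with $C=\{c\}$.
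\end{proof}

\begin{corollary}
Let $f\ge1$ and $n\ge5$. On any connected network and for any self-correcting rule, $\ANY$ is correct successful and not supersuccessful. It reaches $\Kv_A$ if and only if the network is complete.
\end{corollary}

On larger complete networks even the best error-free schedule fails.

\begin{theorem}\label{thm.never}
Let $f\ge1$ and $n\ge8$, let the network be complete, and let the rule be sound. No error-free gossip state satisfies $E_A\Exp_A$.
\end{theorem}
\begin{proof}
Suppose that $\sigma$ is error-free and $S,\sigma\models E_A\Exp_A$. Let $t$ be the first time at which all are experts, let $b$ become an expert in call $t$, and let $y$ be her partner in it. All agents outside $\{b,y\}$ are experts before call $t$. We find an agent who cannot rule out that $b$ has a conflict.

\textbf{Step 1: the others must check on $b$.} For $a\notin\{b,y\}$ obtain an error-free $\tau_a$ from $\sigma$ as follows. Replace call $t$ by a call between $y$ and an agent outside $\{a,b,y\}$. Replace every later call not involving $a$ by a call avoiding $a$ and $b$. After call $t$ of $\tau_a$, agent $b$ is the only non-expert. If $a$ and $b$ had no call after time $t$ in $\sigma$, then $\tau_a\sim_a\sigma$ and $b$ would remain a non-expert in $\tau_a$, a contradiction. So each $a\notin\{b,y\}$ has a first call with $b$ after time $t$, say at time $t_a$. Let $u_1<u_2$ be the two smallest of these times, and let $u^*$ be the time of the last call of $b$ in $\sigma$.

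\textbf{Step 2: calls that are hidden from $b$.} Let $B$ be the set of secrets that $b$ lacks before call $t$, and fix $c\in B$. Other agents hold the secret of $b$ before call $t$, so $b$ had an earlier call. Let the last one be at time $s$, with agent $z$. After it $z$ holds exactly $A\setminus B$. Just before call $t$ she holds $B$, being either an expert or the agent $y$. Hence $s\le t-2$.

Say that a time $i\le t-2$ is \emph{free} if $i>s$ or if after call $i$ its participants hold a secret from $B$. The calls at the other times $i\le t-2$ are \emph{fixed}. Fixed calls involve no member of $B$, and they include all calls of $b$ and $z$ up to time $s$. Every earlier call of a participant in a fixed call is fixed. Before call $t$ everybody except $b$ holds $c$, and a call teaches $c$ to at most one agent. So there are at least $n-3$ free times.

We choose an agent $w$ and put $C=\{c,w\}$. If $|B|\ge2$, take $w\in B\setminus\{c\}$. If $B=\{c\}$ and $c$ has a call before time $s$, let $w$ be her first partner. In the remaining case take any $w\notin\{b,c,z\}$. In all cases $b,z\notin C$, and
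\begin{quote}
$(\dagger)$\quad $w$ takes part in no fixed call after the first free time.
\end{quote}
Indeed, in the first case $w$ is in no fixed call, in the second she learns $c$ at the first free time, and in the third the first free time is $s+1$.

\textbf{Step 3: what $a$ considers possible.} Choose $a\notin\{b,y,c,w\}$ who is not the partner of $b$ at any of the times $u_1,u_2,u^*$. This is possible because $n\ge8$. Then $u_2<t_a<u^*$. Let $e=z$ if $z\ne a$, and otherwise let $e$ be any agent outside $\{a,b,c,w\}$. In both cases $z\in\{a,e\}$ and $e\notin\{a,b,c,w\}$.

Let $\tau$ consist of the first $u^*-1$ calls of $\tau_a$, with call $u_2$ replaced by $be$. In $\tau$ agent $b$ has no calls at times $t,\dots,u_2-1$, becomes an expert by calling the expert $e$ at time $u_2$, and afterwards talks only to $a$. Let $\tau^+$ be $\tau.bc^c$ followed by the calls of $\tau_a$ after time $u^*$. These do not involve $b$, so the incorrect value reaches nobody else. Thus after time $t$ agent $a$ receives exactly the correct values in each of her calls, and $\tau^+\sim_a\sigma$. It remains to show that $b$ has a conflict after $\tau.bc^c$, since she then still has it after $\tau^+$.

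\textbf{Step 4: what $b$ then considers possible.} Put $B'=B\setminus C$, so that $|B'|\le n-4$. If $B'\ne\emptyset$, pick $g\in B'$. Define an error-free sequence $\rho$ of the same length as $\tau$.
\begin{itemize}
\item Keep the fixed calls.
\item If $B'\ne\emptyset$, use $|B'|-1$ free times for calls from $g$ to the other members of $B'$. At all other free times, of which there is at least one, the call is $cw$.
\item Call $t-1$ is $gz$, or $cw$ if $B'=\emptyset$. Call $t$ is $cz$.
\item After time $t$, keep the calls of $\tau$ that involve $b$, and let all other calls be $ae$.
\end{itemize}
By $(\dagger)$ and the properties of fixed calls, no participant in a fixed call has been in a changed call before it. So fixed calls carry the same messages as in $\sigma$, and $z$ holds $A\setminus B$ at time $t-2$. She also holds $B'$ at time $t-1$, when $c$ holds $C$. Hence $c$ and $z$ are experts after call $t$. Before that call only $c$ and $w$ hold the secret $c$, and they have no later calls, so it is an exit call for $C$. Call $u_1$ is $ae$ and $z\in\{a,e\}$, so $a$ and $e$ are experts before time $u_2$. It follows that $\rho\sim_b\tau$, and Lemma~\ref{lem.bottleneck}(ii) gives the conflict.
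\end{proof}

Whether faulty sequences always take longer to reach correct super success is raised in \cite[Example~22]{source}. For $f=1$ and $n\ge8$ they are in fact the only ones that reach it, by Theorem~\ref{thm.never} and the following.

\begin{proposition}\label{prop.helps}
Let $f=1$, let the network be complete, and let the rule be self-correcting. Some gossip state with one error satisfies $E_A\cExp_A$.
\end{proposition}
\begin{proof}
Start in $S$ with $ac.ac^c$, and let $a$ call each agent outside $\{a,c\}$ once. She has the same view if the sequence starts with $ac^c.ac$ in $S^{\pm c}$, so she holds both values of $c$ from the second call on. Let her call $c$ again. Now every agent has received both values of $c$. Append three correct rounds, after which $\cExp_A\wedge\Kv_A$ holds by Theorem~\ref{thm.correct}(2), and then $n$ more correct rounds.

Let $(T,\tau)$ be indistinguishable from the resulting state for an agent $x$. Her calls in the last $n$ rounds correspond to $n$ successive \emph{sweeps} in $\tau$. In each sweep she meets every other agent, and holds and receives exactly the values selected by $S$. She knows all secrets, so $T=S$. She received both values of $c$ earlier, so the only error of $\tau$ precedes the sweeps. Hence everybody holds all correct values after $\tau$. If somebody also held an incorrect value, then at the start of each sweep some agent other than $x$ would hold it. That agent meets $x$ without it during the sweep, and by Lemma~\ref{lem.basic}(ii) never holds it again. This gives $n$ distinct agents other than $x$, which is impossible.
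\end{proof}

\section{A cautious call semantics}

All sound rules agree on error-free sequences, and by Theorem~\ref{thm.limits} super success already fails on those. Better discarding therefore cannot restore it. Instead we delay acceptance. The threshold is borrowed from certified propagation \cite{koo,pelc}, but we count calls instead of neighbours. Messages, errors, views and formulas remain as in Section~\ref{sec.errors}.

\begin{definition}[Cautious semantics]
In the \emph{cautious semantics} the holding of an agent consists of her own initial value and the values that she has received in at least $f+1$ calls.
\end{definition}

For $f=0$ this is ordinary gossip. The cautious semantics is assumed throughout this section.

\subsection{Termination}

\begin{theorem}\label{thm.cautious}
Let $f\ge0$. In the cautious semantics agents only hold correct values. On every connected network $\ANY$ reaches $\cExp_A\wedge\Kv_A$ and has both first-correct properties. On a complete network $E_A\cExp_A$ holds from some point on in every fair sequence, so that $\ANY$ has all six termination properties.
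\end{theorem}
\begin{proof}
Consider the first call in which an agent acquires an incorrect value. She has received it in $f+1$ messages whose senders did not hold it, which takes $f+1$ errors. So there is no such call. It follows that $\Exp_a\leftrightarrow\cExp_a$ is valid, which gives both first-correct properties. As her view determines her holding, an agent also knows every secret of which she holds a value.

Holdings only grow. If $b$ holds $v$, then a neighbour holds $v$ after $2f+1$ further calls with $b$. By connectivity and fairness all become experts.

On a complete network, consider one further round. In it each agent $a$ receives a value of every secret from each other agent $b$. Swaps do not change which secrets occur in a message. So in every state that $a$ considers possible, then or later, $b$ was an expert at that call and still is one.
\end{proof}

\subsection{Optimality}

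We use the classical fact that for $n\ge4$ there is a sequence of $2n-4$ calls making everybody an expert in ordinary gossip on a complete network \cite{tijdeman,baker}.

\begin{theorem}\label{thm.optimal}
Let $f\ge1$ and $n\ge4$, and let the network be complete. In the cautious semantics, the least length $N$ of an error-free call sequence satisfying $E_A\cExp_A$ obeys
\[ \binom n2+(f+1)\bigl(2n-2\sqrt n-1\bigr)-3\ \le\ N\ \le\ \binom n2+(f+1)(2n-4). \]
Moreover, there is a fixed schedule of $\binom n2+(2f+1)(2n-4)$ calls that satisfies $E_A\cExp_A$ wherever the errors occur.
\end{theorem}
\begin{proof}
Put $r=f+1$.

\textbf{Upper bounds.} Repeat each of the classical $2n-4$ calls $r$ times in succession, or $2f+1$ times if errors may occur. By induction, after each block every agent holds at least what she holds in ordinary gossip. Then add one call for each pair, as in the proof of Theorem~\ref{thm.cautious}.

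\textbf{Calls between experts.} Let $\sigma$ be error-free and satisfy $E_A\cExp_A$. List the agents as $x_1,\dots,x_n$ according to the times $t_1\le\dots\le t_n$ at which they become experts. Let $a=x_i$ and $b=x_j$, where $i<j$ and $j\ge4$. We claim that $a$ and $b$ have a call after time $t_j$.

Suppose not, and choose distinct $e,e'\in\{x_1,x_2,x_3\}\setminus\{a\}$. Change $\sigma$ into $\tau$ as follows. In the message to $b$ at time $t_j$, swap a secret that she acquires there. In every later call of $b$, put $e$ in her place, or $e'$ if her partner is $e$. Then $b$ never becomes an expert. Her partners receive the same messages as before, since $e$ and $e'$ are experts from time $t_j$ on, and additional messages do not change the holding of an expert. By induction all agents other than $b$ have the same holdings in $\sigma$ and $\tau$ at all times. Agent $a$ has the same calls and receives the same messages. So $\tau\sim_a\sigma$, contradicting $K_a\Exp_A$.

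Thus at least $\binom n2-3$ calls are between two agents who are already experts. Deleting them changes no holdings. It remains to show that an error-free sequence making everybody an expert has at least $r(2n-2\sqrt n-1)$ calls.

\textbf{Calls needed to become experts.} Read the sequence from the left while maintaining a partition of $A$, initially into singletons. After each call, as long as some two parts are joined by at least $r$ of the calls read so far, merge two such parts. Whenever these merges are finished, all holders of a secret $c$ lie in the part of $c$. This follows by induction, since a new holder has had $r$ calls with earlier holders. In particular there is a single part at the end.

Stop immediately after the merge that leaves $m=\lceil\sqrt n\rceil$ parts, and suppose that $t$ calls have been read. Each merge turns at least $r$ calls between different parts into calls within a part. So at least $r(n-m)$ of the first $t$ calls lie within parts.

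Let $P$ be a smallest part, so that $|P|\le\sqrt n$, and let $c\in P$. For each $x\notin P$ mark the first $r$ calls in which $x$ receives the secret $c$. No call is marked twice, since the partner of $x$ already holds $c$. Before call $t$ all holders of $c$ lie in $P$, so a marked call among the first $t$ joins $P$ to another part. Marked calls have therefore not been counted yet, and the length is at least
\[ r(n-m)+r(n-|P|)\ \ge\ r\bigl(2n-2\sqrt n-1\bigr). \qedhere \]
\end{proof}

\subsection{Higher-order goals}

For $f=0$, the asynchronous case of the next theorem is due to van Ditmarsch and Gattinger \cite{lucky}, and the synchronous case is conjectured in \cite[Section~3.2]{source}. Four agents are needed, because three synchronous agents always know which pair is calling \cite{super}. The proof again uses the familiar device of substituting one agent for another with the same secrets.

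\begin{theorem}\label{thm.higher}
Let $f\ge0$ and $n\ge4$, and let the network be complete. In the cautious semantics $E_AE_A\Exp_A$ is unsatisfiable. In particular it is unsatisfiable in ordinary synchronous gossip with at least four agents.
\end{theorem}
\begin{proof}
As knowledge is truthful, we need only consider states with $S,\sigma\models\Exp_A$. Let $a,b,c$, in this order, be the first three agents to become experts, breaking ties arbitrarily. Let $c$ become an expert at time $t$. We show that $K_aK_b\Exp_A$ fails.

Obtain $\tau$ from $\sigma$ by putting $c$ in the place of $b$ in every call after time $t$ between $b$ and an agent outside $\{a,c\}$, keeping any errors. Both are experts by then, so no holding changes, and $\tau\sim_a\sigma$. After time $t$ in $\tau$, agent $b$ talks only to $a$ and $c$.

Obtain $\rho$ from $\tau$ by replacing every call from time $t$ on that does not involve $b$ by the correct call $ac$. If call $t$ involves $b$, it is between $b$ and $c$ and is unchanged. If not, then $b$, and hence $a$, was an expert before call $t$. Agent $c$ needed just one more copy of each missing value, so she becomes an expert in the call $ac$. In both cases $a,b,c$ are experts from time $t$ on in $\rho$, and therefore $\rho\sim_b\tau$.

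No other agent is an expert before call $t$, or takes part in a call of $\rho$ from time $t$ on. Since $n\ge4$, we have $S,\rho\not\models\Exp_A$.
\end{proof}

\section{Discussion and conclusion}

\subsection{Asynchrony, small groups, and optimality}

\paragraph{Asynchrony}
Without a clock the knowledge rule refers to states of unbounded length, and it becomes a fixed-point equation \cite[Section~4.1]{source}. We have not shown that this equation has a solution. Any solution would be self-correcting by Lemma~\ref{lem.confirm}, and so would be covered by Section~\ref{sec.errors}. The counting rule provides a well-defined asynchronous semantics in any case.

\paragraph{Small groups}
We do not know whether Theorem~\ref{thm.never} also holds for $4\le n\le7$. Theorem~\ref{thm.limits} does cover the complete networks of these sizes.

\paragraph{Optimality}
The bounds of Theorem~\ref{thm.optimal} differ by $O(f\sqrt n)$, and they concern the cautious semantics only. The least number of calls needed for $\Kv_A$ under the knowledge rule remains open.

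\subsection{Conclusion}

Given fair scheduling and a known bound on the number of errors, self-correction works on every connected network and needs no clock. It does not guarantee that agents learn that the others have corrected their values. On complete networks cautious acceptance does guarantee this, and with four or more agents it thereby reaches the highest level of mutual knowledge that ordinary gossip can reach.

\end{document}
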